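# High-SNR Latency of Federated Aggregation with Outdated CSI: A Shapley Law for Linear Codes, the Bit-Width Region, and a Kraft Inequality for Asynchronous Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL), devices differ in what they update, how finely they quantize, and when they become ready. We study the shortest uplink time in which a single-antenna server can aggregate such updates over Rayleigh fading, when the server knows the channel but the devices learn it one fading block late. All results are high-SNR limits for a fixed number of devices. First, for every linear function of the updates and sufficiently long independent fading blocks, the optimal latency of linear codes is the Hart–Mas-Colell potential of the function's rank. Each device therefore adds exactly its Shapley value to the latency. Second, under per-symbol fading with prediction error variance $\mathrm{SNR}^{-\alpha}$, $0\le\alpha<1$, we determine the normalized bit widths $d_1\ge\dots\ge d_K$ of nested quantizers whose sum arbitrary codes can deliver. The exact region is $\sum_j(d_j-\alpha)^+/j\le1-\alpha$. Third, under independent per-symbol fading and equal bit widths, if device $k$ becomes ready at time $\theta_k$, the optimal completion time over all codes lies between $\ln\sum_ke^{\theta_k}$ and $1+\ln\sum_ke^{\theta_k}$, in units of one upload. The last two converses allow unlimited feedback.**

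***Index Terms*—Federated learning, asynchronous aggregation, quantization, over-the-air computation, delayed CSI.**

## I. Introduction

Federated learning trains a shared model by repeatedly aggregating updates computed on edge devices [2]. In its buffered asynchronous form, a round collects the updates of devices that finish at different times [3]. The uplink is often the bottleneck. Li, Gao, Liang, and Chiasserini [1] address it by jointly choosing the quantization bit widths, the number of participating devices, and the shares of an orthogonal band. They treat outdated channel state information (CSI) as a disturbance, to be absorbed by a virtual queue or a safety margin.

Orthogonal access delivers every update separately, although the server needs only their aggregate. Superposition can deliver the aggregate directly, but aligning the signals requires current CSI. This leaves open how short a round can be for devices with different bit widths, different ready times, and only outdated CSI.

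### A. Related Works

Computation over multiple-access channels was developed in [4] and applied to FL in [5]. Its degrees of freedom (DoF) with known channels were recently studied for a two-user network in [6]. Without accurate transmitter CSI, existing designs use many receive antennas [7] or optimize against the estimation error [8].

Maddah-Ali and Tse [9] showed that completely stale CSI increases the DoF of the broadcast channel, and [10] added imperfect current CSI. Our schemes borrow the subset-indexed phases of [9] and the superposition of a predicted and a retrospective layer from [10]. Those works deliver independent messages from one transmitter, whereas we compute a function of distributed data.

The closest converse is that of Lashgari, Avestimehr, and Suh [11] for linear codes with two transmitters and per-symbol fading. We take from it the idea of charging the benefit of delayed CSI to equations that involve a single transmitter. For block fading we use the classical maximal-rank argument of Flanders [12]. For arbitrary codes we use an entropy form of the energy method for random projections [13], [14], which is related to the aligned image sets of [15].

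### B. Motivations and Contributions

The designs in [1] rest on a latency formula that is specific to orthogonal access. We seek the corresponding formulas when the access scheme is also optimized. Our contributions, all at high SNR, are as follows.

- We find the optimal latency of linear codes for **every linear aggregation task**, provided that the fading blocks are independent and long enough. It is the Shapley potential of the task's rank function. Under per-symbol fading, the same lower bound holds for arbitrary codes on integer tasks, and it is tight for masked sums.
- We find the **exact region of bit widths** for nested quantizers, over arbitrary codes, for per-symbol fading and every prediction exponent $\alpha\in[0,1)$.
- We prove a **Kraft inequality for ready times**. For equal bit widths and independent per-symbol fading, it determines the optimal duration of an asynchronous round to within one upload time, for any number of devices.

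Section II gives the model and Section III the converse tools. Section IV states the three theorems, Section V evaluates them, and Section VI concludes.

## II. System Model

Consider one round with devices $\mathcal K=\{1,\dots,K\}$, $K\ge2$. We write $\log$ for the base-2 logarithm, $H$ for entropy, and $h_{\rm d}$ for differential entropy. The letter $c$ denotes constants that depend only on $K$ and may change between lines.

**TABLE I. Main Notations**

| Notation | Definition |
|---|---|
| $m$ | Number of instances of the task |
| $n$, $T$ | Number and length of fading blocks |
| $P$, $\alpha$ | SNR and CSI prediction exponent |
| $q_k$, $\theta_k$ | Bit width and ready time of device $k$ |
| $\rho$, $\Phi_\rho$ | Rank function and its potential |
| $\mathsf H_j$ | $1+1/2+\dots+1/j$ |

### A. Aggregation Tasks

A *linear task* is given by publicly known matrices $B_1,\dots,B_K$. Device $k$ holds vectors $w_{k,1},\dots,w_{k,m}$, jointly denoted by $W_k$. The server needs

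$$S=\Big(\sum_kB_kw_{k,i}\Big)_{i=1}^m .$$

Let $\mathcal C_k$ be the column space of $B_k$, and let $\rho(\mathcal A)=\dim\sum_{k\in\mathcal A}\mathcal C_k$.

The *plain sum* has $B_k=1$. In a *masked sum*, as in federated dropout, weight $l$ is updated by a known set of $N_l$ devices. Device-specific low-rank updates and collections of differently weighted averages are also linear tasks.

### B. Channel and Outdated CSI

In block $t$, device $k$ sends $X_{k,t}\in\mathbb C^T$, and the server receives

$$Y_t=\sum_kh_{k,t}X_{k,t}+Z_t,\qquad h_t=\sqrt{1-\sigma^2}\,h_{t-1}+\sigma\xi_t,\qquad\sigma^2=P^{-\alpha}.\tag{1}$$

The entries of $h_0$, $\xi_t$, and $Z_t$ are independent $\mathcal{CN}(0,1)$ variables, and $0\le\alpha<1$. The server observes $h_t$ together with $Y_t$. All devices learn $h_t$ after block $t$. For $\alpha=0$, their CSI is independent of the current channel.

### C. Codes and Latency

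*1) Linear codes* ($\alpha=0$): As in [11], $X_{k,t}=A_{k,t}W_k$, where the matrix $A_{k,t}$ is a measurable function of the past gains. Almost surely, $S$ must be a linear function of the noiseless outputs. The *unit of time* is $m$ channel uses, so the latency is $nT/m$.

*2) General codes* ($T=1$): The data take finitely many values. Let $U$ be independent shared randomness and let $O_t=(U,h_0,\dots,h_t,Y_1,\dots,Y_t)$. The input $X_{k,t}$ is any function of $(W_k,O_{t-1})$, subject to $\sum_t\mathbb E|X_{k,t}|^2\le nP$. Thus the downlink is free. The server estimates $S$ from $O_n$, and the error probability is the maximum over the data.

Suppose that the $B_k$ are integer matrices and the data entries are $q$-bit integers. The unit of time is then $mq/\log P$ channel uses. Latency $\tau$ is achievable if a sequence of codes has $P\to\infty$, vanishing error, and $n\log P/(mq)\to\tau$. For the plain sum, one unit is the time of one upload.

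In converses for general codes, the data are independent and uniform. Fano's inequality then gives $H(S|O_n)=o(mq)$.

## III. Converse Analysis

### A. The Potential of a Set Function

All set functions below vanish on $\emptyset$. Let $\mathcal A_p$ retain each element of $\mathcal A$ independently with probability $p$. Define

$$\partial f(\mathcal A)=\sum_{k\in\mathcal A}\big[f(\mathcal A)-f(\mathcal A\setminus k)\big],$$

$$\Phi_v(\mathcal A)=\int_0^1\mathbb E\,v(\mathcal A_p)\frac{dp}{p}=\sum_{j=1}^{|\mathcal A|}\frac1j\ \operatorname*{avg}_{\mathcal B\subseteq\mathcal A,\,|\mathcal B|=j}v(\mathcal B).\tag{2}$$

**Proposition 1** (see [16], [17])**.** *We have $f=\Phi_{\partial f}$ and $\partial\Phi_v=v$. Hence, if $\partial f\ge v$ on the subsets of $\mathcal A$, then $f(\mathcal A)\ge\Phi_v(\mathcal A)$.*

*Proof:* Differentiating in each inclusion probability gives

$$p\,\frac{d}{dp}\mathbb Ef(\mathcal A_p)=\mathbb E\,\partial f(\mathcal A_p).\tag{3}$$

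Integration proves the first identity. The second follows because a left inverse of a linear operator in finite dimension is also a right inverse. The comparison holds because the weights in (2) are nonnegative. ∎

Hart and Mas-Colell [16] call the solution of $\partial\Phi=v$ the *potential* of $v$. They prove that $\Phi_v(\mathcal K)-\Phi_v(\mathcal K\setminus k)$ is the Shapley value of $k$, that is, its mean marginal contribution to $v$ in a uniformly random order. We will also use the following case of (2):

$$v(\mathcal A)=\mathbf 1[\mathcal A\cap\mathcal Q\neq\emptyset]\quad\Longrightarrow\quad\Phi_v(\mathcal B)=\mathsf H_{|\mathcal Q|}\ \text{ for }\mathcal B\supseteq\mathcal Q.\tag{4}$$

### B. Information About Individual Devices

For a linear code and a given channel realization, let $f_t(\mathcal A)$ be the rank of the map from $W_{\mathcal A}$ to the first $t$ noiseless outputs. For a general code, let $f_t(\mathcal A)=I(W_{\mathcal A};O_t|W_{\mathcal A^c})$. In both cases $f_0=0$.

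**Lemma 1.** *For $k\in\mathcal A$, the difference $f_t(\mathcal A)-f_t(\mathcal A\setminus k)$ is nonnegative and nondecreasing in $t$. It is zero if device $k$ is required to be silent through block $t$. Moreover, $f_n(\mathcal K)-f_s(\mathcal K)$ is at most $(n-s)T$ for linear codes, and at most $(n-s)\log P+cn$ for general codes with $P\ge1$.*

**Lemma 2** (Linear codes)**.** *Fix $\mathcal A$ and $s\le n$. Let $\mathcal N_s$ be the space of data supported on $\mathcal A$ whose first $s$ noiseless outputs vanish, and let $F$ be the map from the data to $S$. For every $T$, almost surely,*

$$\partial f_n(\mathcal A)-\partial f_s(\mathcal A)\ge\dim F(\mathcal N_s).$$

**Lemma 3** (General codes)**.** *Let $S$ be any function of independent data, and let $P\ge4$. For every $\mathcal A$ and $s\le n$,*

$$\partial f_n(\mathcal A)-\partial f_s(\mathcal A)\ge H(S|W_{\mathcal A^c},O_s)-\alpha n\log P-(K+1)H(S|O_n)-cn\log\log P .$$

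*Proof:* See Appendix A for Lemmas 1 and 2, and Appendix B for Lemma 3.

The quantity $\partial f_t(\mathcal A)$ adds up what the server knows about each device separately, given the data outside $\mathcal A$. With completely stale CSI, this total must still grow by at least the server's remaining uncertainty about the aggregate. The three converses below use this fact for different sets and starting times.

## IV. Optimal Latency, Quantization Bit Width, and Device Scheduling

### A. Optimal Latency of Linear Tasks

**Theorem 1.** *Let $\alpha=0$, and consider a linear task of rank $r=\rho(\mathcal K)\ge1$.*

*(a) For every $T$, every linear code has latency at least $\Phi_\rho(\mathcal K)$.*

*(b) If $T\ge K(r-1)$, the infimum of the latency of linear codes equals $\Phi_\rho(\mathcal K)$.*

*(c) If $T=1$ and the $B_k$ are integer matrices, general codes cannot achieve latency below $\Phi_\rho(\mathcal K)$. For masked sums, their optimal latency equals $\Phi_\rho(\mathcal K)=\sum_l\mathsf H_{N_l}$.*

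*Proof:* See Appendix C.

The code repeats one *elimination step*. Suppose that the server still needs $|\mathcal A|$ sums $s_i=\sum_{k\in\mathcal A}v_{k,i}$, indexed by $i\in\mathcal A$. Device $k$ knows its *shares* $v_{k,i}\in\mathcal C_k$, and we call $\mathcal A$ the *holder set*.

In $\rho(\mathcal A)$ uses of one block, each $k\in\mathcal A$ sends the coordinates of $v_{k,k}$ in a fixed basis of $\sum_{k\in\mathcal A}\mathcal C_k$. The server obtains $y=\sum_kh_kv_{k,k}$, and

$$s_i=\frac{y}{h_i}+\sum_{k\in\mathcal A\setminus i}\Big(v_{k,i}-\frac{h_k}{h_i}v_{k,k}\Big).\tag{5}$$

After learning the gains, device $k$ can compute its new share in (5), which again lies in $\mathcal C_k$. A single unaligned transmission has thus removed one holder from each of $|\mathcal A|$ sums.

Orthogonal access needs latency $\sum_k\rho(\{k\})$, so each device pays for its whole payload. In Theorem 1(b), it pays only its Shapley value. For example, $r$ weighted averages with weights in general position have $\rho(\mathcal A)=\min(|\mathcal A|,r)$. They cost exactly $r(1+\mathsf H_K-\mathsf H_r)$.

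### B. Optimal Quantization Bit Widths

Let device $k$ quantize $m$ weights, scaled to a common range, to the grid $2^{-q_k}\{0,\dots,2^{q_k}-1\}$. Unlike the grids in [1], these are nested. The server needs the exact sum of the quantized updates. A vector $d$ is *achievable* if a sequence of general codes has $P\to\infty$, vanishing error, and $mq_k/(n\log P)\to d_k$ for all $k$.

**Theorem 2.** *Let $T=1$ and $0\le\alpha<1$. A vector $d_1\ge\dots\ge d_K\ge0$ is achievable if and only if*

$$\sum_{j=1}^K\frac{(d_j-\alpha)^+}{j}\le1-\alpha.\tag{6}$$

*Proof:* See Appendix D.

Any code that recovers the individual updates satisfies $\sum_kd_k\le1$, by Lemma 1 and Fano's inequality. In (6), every device obtains width $\alpha$ at no cost to the others. Beyond that, the device with the $j$th largest width is charged at rate $1/j$. For equal widths, the largest value is $\alpha+(1-\alpha)/\mathsf H_K$. The achieving codes use bit widths proportional to $\log P$.

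### C. Scheduling of Asynchronous Devices

Now let device $k$ be silent in every block that starts before time $\theta_k\ge0$, measured in the units of Section II-C. This corresponds to its remaining computation time in [1].

**Theorem 3.** *Let $\alpha=0$ and consider the plain sum. Let $\tau^*$ be the infimum of the latency, either over general codes with $T=1$ and equal bit widths, or over linear codes with any given $T$. Then*

$$\ln\sum_ke^{\theta_k}\ \le\ \tau^*\ \le\ 1+\ln\sum_ke^{\theta_k}.\tag{7}$$

*Proof:* See Appendix E.

The lower bound says that the transmission windows obey the Kraft inequality $\sum_ke^{-(\tau-\theta_k)}\le1$. It does not follow from applying Theorem 1 to the latest devices. For $\theta_k=\ln(K/k)$, that argument gives $\max_k(\theta_k+\mathsf H_k)=\ln K+1$, whereas (7) gives $\ln K+\ln\mathsf H_K$. The upper bound is attained as $m\to\infty$ by the following schedule, stated for $T=1$.

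**Algorithm 1** Asynchronous Elimination

1. Start with $m$ sums whose holder sets are empty.
2. When a device becomes ready, add its entry as a share to each sum.
3. In each of the first $\lceil m\ln\sum_ke^{\theta_k}\rceil+1$ blocks, choose a largest nonempty $\mathcal A$ that is the holder set of at least $|\mathcal A|$ sums, and apply (5). Stay idle if there is none.
4. Send the remaining shares one at a time.

If devices become ready at intervals $1/\lambda$, the round can end within $1+\ln(1+\lambda)$ of the last arrival, whatever the buffer size $K$. Orthogonal access needs at least $K-(K-1)/\lambda$.

## V. Numerical Results

Table II evaluates the limiting formulas for $K=20$, the network size in [1]. These values are not finite-SNR simulations. The first row is in units of one upload, and the next two in units of one full-model upload. The bit-width rows are in units of one $q$-bit upload.

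**TABLE II. Latency for $K=20$ ($\alpha=0$ unless stated)**

| Task | Orthogonal | Optimal | Codes |
|---|---|---|---|
| Four generic weighted averages | 20 | 10.06 | Linear, long blocks |
| Generic subspaces of a quarter of the model dimension | 5 | 2.51 | Linear, long blocks |
| Masks with five devices per weight | 5 | 2.28 | General |
| Five devices with $4q$ bits, fifteen with $q$ bits | 35 | 10.45 | General |
| The same widths, $\alpha=1/2$ | 35 | 5.56 | General |
| Plain sum, ready times $0,0.25,\dots,4.75$ | 20 | 6.25 to 7.26 | General |

The second and third rows have the same payload but different potentials. Hence the overlap between compressed updates matters, in addition to their size.

## VI. Conclusion

We derived high-SNR latency laws for aggregation with outdated CSI, covering linear tasks, unequal bit widths, and unequal ready times. All three converses follow from one inequality on what the server must learn about individual devices.

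Several cases remain open. We have not excluded better nonlinear codes for $T>1$, determined the latency of every linear task for $T<K(r-1)$, or closed the unit gap in (7). The codes also need symbol synchronization and a number of instances that grows quickly with $K$.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1 for linear codes.* Let $\Pi_k$ be the projection onto the data space $\mathcal W_k$ of device $k$. Rank–nullity gives

$$f_t(\mathcal A)-f_t(\mathcal A\setminus k)=\dim\mathcal W_k-\dim\Pi_k\mathcal N_t.\tag{8}$$

The spaces $\mathcal N_t$ decrease, and they contain $\mathcal W_k$ while device $k$ is silent. Each block adds at most $T$ to the rank.

*Lemma 1 for general codes.* By the chain rule, the difference equals $I(W_k;O_t|W_{\mathcal A^c})$, which has the stated properties. For the last claim, put $\hat h_t=\sqrt{1-\sigma^2}\,h_{t-1}$ and

$$V_t=\Big(\sum_k\hat h_{k,t}X_{k,t},\ \sigma X_{1,t},\dots,\sigma X_{K,t}\Big),\qquad\text{so that}\qquad Y_t=(1,\xi_t)\cdot V_t+Z_t .$$

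We have $\|V_t\|^2\le(1+\|\hat h_t\|^2)\|X_t\|^2$. For any $\Omega$ that determines $\hat h_t$, Jensen's inequality therefore gives

$$\mathbb E\log\big(1+\mathbb E[\|V_t\|^2|\Omega]\big)\le\log(1+K)+\log(1+\mathbb E\|X_t\|^2)\le\log P+c+\frac{2\,\mathbb E\|X_t\|^2}{P}.\tag{9}$$

Take $\Omega=O_{t-1}$. By the Gaussian entropy bound, the left side of (9) bounds $f_t(\mathcal K)-f_{t-1}(\mathcal K)=h_{\rm d}(Y_t|O_{t-1},\xi_t)-h_{\rm d}(Z_t)$. Summing and using the power constraint proves the claim.

*Lemma 2.* We first recall the maximal-rank argument [12]. If $E$ has maximal rank in a complex linear space of maps, then every member $E'$ sends $\ker E$ into $\operatorname{im}E$. Otherwise, take $x\in\ker E$ with $E'x\notin\operatorname{im}E$, and take $x_i$ such that the $Ex_i$ form a basis of $\operatorname{im}E$. For small $\epsilon\ne0$, the vectors $(E+\epsilon E')x_i$ and $\epsilon^{-1}(E+\epsilon E')x=E'x$ are independent, contradicting maximality.

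Let $E_tW=\sum_{k\in\mathcal A}h_{k,t}A_{k,t}W_k$, and put

$$\mathcal D_t=\mathcal N_t\cap\ker F,\qquad\mathcal M=\mathcal N_s\cap\bigoplus_{k\in\mathcal A}\Pi_k\mathcal N_n .$$

Decodability means $\mathcal D_n=\mathcal N_n$. Also $\mathcal N_n\subseteq\mathcal M$.

The space $\mathcal D_{t-1}$ and the maps $A_{k,t}\Pi_k$ are fixed before $h_t$ is drawn. Hence, almost surely, $E_t$ has maximal rank on $\mathcal D_{t-1}$ among the linear combinations of these maps. Its kernel there contains $\mathcal N_n$, so $A_{k,t}\Pi_k\mathcal N_n\subseteq E_t\mathcal D_{t-1}$ for every $k\in\mathcal A$. Thus $E_t\mathcal M\subseteq E_t\mathcal D_{t-1}$.

The common kernel of $E_{s+1},\dots,E_n$ on $\mathcal M$ is $\mathcal N_n$. Therefore

$$\dim\mathcal M-\dim\mathcal N_n\le\sum_{t>s}\dim E_t\mathcal D_{t-1}=\dim\mathcal D_s-\dim\mathcal N_n .$$

Finally, $\mathcal N_s/\mathcal M$ embeds in $\bigoplus_k\Pi_k\mathcal N_s/\Pi_k\mathcal N_n$. By (8),

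$$\partial f_n(\mathcal A)-\partial f_s(\mathcal A)\ge\dim\mathcal N_s-\dim\mathcal M\ge\dim\mathcal N_s-\dim\mathcal D_s=\dim F(\mathcal N_s).\qquad∎$$

## Appendix B: Proof of Lemma 3

We first show that a random projection essentially reveals its input above some scale, and has nearly full entropy below that scale.

**Lemma 4.** *Let $V\in\mathbb C^{K+1}$ take finitely many values. Let $Y=(1,\xi)\cdot V+Z$, where $(\xi,Z)$ is standard complex Gaussian and independent of $V$. There is an integer $L=L(V)\ge0$ with the following properties. Let $G$ be the half-open dyadic cube of side $2^L$ containing $V$, let $\bar L=\mathbb EL$, and let $\eta=4\log(1+\bar L)+c$. Then*

$$H(G|\xi,Y)\le\eta,\qquad h_{\rm d}(Y|\xi,G)\ge2\bar L-\eta,\qquad\bar L\le\log(1+\mathbb E\|V\|^2)+c .$$

*Proof:* Let $\mu$ be the law of $V$, and let $\varphi(\cdot|\xi)$ be the conditional density of $Y$. For a point $v$, write $V-v=(\Delta_0,\Delta')$ and $\kappa=2+\|\Delta'\|^2$. Gaussian convolution and $e^{-x}\le1/(1+x)$ give

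$$\mathbb E[\varphi(Y|\xi)\mid V]=\sum_v\mu(v)\frac{e^{-|\Delta_0|^2/\kappa}}{\pi\kappa}\le\sum_v\frac{\mu(v)}{2+\|V-v\|^2}.$$

Let $Q_\ell$ be the dyadic cube of side $2^\ell$ containing $V$. For any cube $Q$, let $Q^+$ be its union with the adjacent cubes of equal size. Group the points $v$ by the least $\ell\ge0$ with $\|V-v\|\le2^\ell$. This bounds the last sum by $4\sum_{\ell\ge0}4^{-\ell}\mu(Q_\ell^+)$.

Let $L$ be the least maximizer of $(\ell+1)^24^{-\ell}\mu(Q_\ell^+)$. The sum is then at most $8(L+1)^24^{-L}\mu(G^+)$. By Jensen's inequality,

$$h_{\rm d}(Y|\xi)\ge\mathbb E\big[2L-2\log(L+1)-\log\mu(G^+)\big]-3 .$$

Assign to each cube $Q$ of side $2^\ell$ the weight $\mu(Q^+)/[2\cdot3^{2K+2}(\ell+1)^2]$. These weights sum to at most one, so

$$H(G)\le\mathbb E\big[2\log(L+1)-\log\mu(G^+)\big]+c .$$

Together with the concavity of the logarithm, the last two displays give

$$h_{\rm d}(Y|\xi)\ge H(G)+2\bar L-4\log(1+\bar L)-c.\tag{10}$$

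The second claim follows because conditioning on $G$ lowers the left side by at most $H(G)$. The third follows from (10), the bound $h_{\rm d}(Y|\xi)\le\log(1+\mathbb E\|V\|^2)+c$, and $4\log(1+x)\le x+c$.

For the first claim, let $v_G$ be the center of $G$. Given $G$, the second moment of $Y-(1,\xi)\cdot v_G$ is at most $c4^L$. Thus

$$h_{\rm d}(Y|\xi,G)\le2\bar L+c.\tag{11}$$

Insert (10) and (11) into $H(G|\xi,Y)=H(G)-h_{\rm d}(Y|\xi)+h_{\rm d}(Y|\xi,G)$. ∎

*Proof of Lemma 3.* Put $\mathcal P_s=(W_{\mathcal A^c},O_s)$. For $t>s$, apply Lemma 4 to the conditional law of $V_t$ given $(\mathcal P_{t-1},S)$, which has finite support. This defines $L_t$ and $G_t$. Then set $\mathcal P_t=(\mathcal P_{t-1},G_t,\xi_t,Y_t)$. The cubes serve only in the analysis, and $(\xi_t,Z_t)$ is independent of $(W,\mathcal P_{t-1},G_t)$.

Let $\eta_t=4\log(1+\mathbb EL_t)+c$. Averaging Lemma 4 gives

$$H(G_t|\mathcal P_{t-1},S,\xi_t,Y_t)\le\eta_t,\qquad h_{\rm d}(Y_t|\mathcal P_{t-1},S,\xi_t,G_t)\ge2\mathbb EL_t-\eta_t.\tag{12}$$

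By (9) and concavity, $\sum_t\eta_t\le cn\log\log P$. The proof of (11) uses only $V_t\in G_t$ and the independence just noted, so (11) also holds without conditioning on $S$. Hence

$$I(S;\xi_t,Y_t|\mathcal P_{t-1},G_t)\le\eta_t+c.\tag{13}$$

Next we bound the entropy of the cube. It consists of its scale $L_t$ and of squares $G_{0,t},\dots,G_{K,t}$, one for each coordinate of $V_t$.

- The geometric law maximizes entropy for a given mean, so $H(L_t)\le\eta_t$.
- For $k\ge1$, the square $G_{k,t}$ is a function of $(W_k,L_t,\mathcal P_{t-1})$. Its entropy given $(L_t,\mathcal P_{t-1})$ is zero for $k\notin\mathcal A$. For $k\in\mathcal A$, it equals $I(W_k;G_{k,t}|L_t,\mathcal P_{t-1})\le I(W_k;\mathcal P_t|\mathcal P_{t-1})$.
- Given these squares and $\mathcal P_{t-1}$, the first coordinate of $V_t$ lies in a known disc of radius $2^{L_t}\|\hat h_t\|_1/\sigma$. So $G_{0,t}$ has at most $(2\|\hat h_t\|_1/\sigma+2)^2$ possible values, and conditional entropy at most $\alpha\log P+c$.

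Now use $I(S;G_t|\mathcal P_{t-1})\le H(G_t|\mathcal P_{t-1})$, add (13), and sum over $t$:

$$I(S;\mathcal P_n|\mathcal P_s)\le\sum_{k\in\mathcal A}I(W_k;\mathcal P_n|\mathcal P_s)+\alpha n\log P+cn\log\log P.\tag{14}$$

The left side is at least $H(S|\mathcal P_s)-H(S|O_n)$. By (12), the cubes add little to what the server eventually knows:

$$H(G_{s+1},\dots,G_n|\mathcal P_s,O_n)\le H(S|O_n)+\sum_t\eta_t .$$

Each mutual information on the right of (14) therefore exceeds $I(W_k;O_n|W_{\mathcal A^c},O_s)$ by at most this amount. These last terms sum to $\partial f_n(\mathcal A)-\partial f_s(\mathcal A)$. ∎

## Appendix C: Proof of Theorem 1

*(a)* Lemma 2 with $s=0$ gives $\partial f_n\ge m\rho$. By Lemma 1 and Proposition 1, $nT\ge f_n(\mathcal K)\ge m\Phi_\rho(\mathcal K)$.

*(b)* Write $\Phi=\Phi_\rho(\mathcal K)$, and take a batch of $m$ instances with $K!\mid m$. At level $j=K,\dots,1$, divide the sums with each holder set of size $j$ into groups of $j$, and apply (5) to each group. By induction, every $j$-set holds $m/\binom Kj$ sums, which is a multiple of $j$. Level $j$ thus has $m/j$ steps and takes $m\phi_j$ channel uses, where

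$$\phi_j=\frac1j\operatorname*{avg}_{|\mathcal A|=j}\rho(\mathcal A),\qquad\sum_j\phi_j=\Phi .$$

The server recovers all sums by reading (5) in reverse order.

It remains to fit the steps into blocks. Note that $T\ge r$. Start each level $j\ge2$ in a new block, so that the necessary CSI is available, and pack its steps greedily. Every block except the last of a level then has at least $T-r+1\ge(1-1/K)T$ occupied uses.

Subadditivity of rank gives $\phi_j\le\phi_1$, so $\Phi-\phi_1\le(1-1/K)\Phi$. The levels $j\ge2$ therefore fit into a frame of $\lceil m\Phi/T\rceil+K$ blocks, leaving at least $m\phi_1$ uses idle. Level 1 consists of symbols sent by one device at a time, which can be placed in any block. Put them in the idle uses of the next frame. Then $N$ batches take $N+1$ frames, and the latency tends to $\Phi$ as $m,N\to\infty$.

*(c)* Choose $\rho(\mathcal A)$ independent columns of $(B_k)_{k\in\mathcal A}$. Given all other data entries, $S$ determines the entries of these columns. Hence $H(S|W_{\mathcal A^c},O_0)\ge mq\rho(\mathcal A)$. Lemma 3 gives $\partial f_n\ge mq\rho-o(mq)$. Lemma 1 and Proposition 1 then give the lower bound.

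For a masked sum, (4) gives $\Phi=\sum_l\mathsf H_{N_l}$. Each weight is a task of rank at most one, so (b) applies to it with $T=1$. It remains to convert a linear code into a general code.

Fix a linear code with $T=1$ for an integer task, and let $\Lambda=\log P$. Its encoding and decoding coefficients are finite random variables whose law does not depend on $P$. With probability tending to one, they and all noise samples are at most $\Lambda$ in modulus.

Place two $q$-bit instances in the real and imaginary parts of each complex instance, and amplify the inputs by $4n\Lambda^2$. The decoding error is then at most $1/4$, so rounding is exact. The amplitudes are $O(\Lambda^32^q)$, which permits $q=(1/2-o(1))\log P$. Replacing any input larger than $\sqrt P$ by zero enforces the power constraint. The limiting latency equals that of the linear code. ∎

## Appendix D: Proof of Theorem 2

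### Converse

Here Fano's inequality gives $H(S|O_n)=o(n\log P)$. Pass to a subsequence on which $f_n/(n\log P)$ converges to a set function $R$. By Lemma 1, $R$ is increasing and $R(\mathcal K)\le1$.

Given the other updates, $S$ determines $W_k$. Hence $H(S|W_{\mathcal A^c},O_0)\ge m\max_{k\in\mathcal A}q_k$, and also $R(\{k\})\ge d_k$. Let $\mathcal B=\{k:d_k>\alpha\}$, which we may assume is nonempty. Lemma 3 and the bound for singletons give

$$\partial R(\mathcal A)\ge\max_{k\in\mathcal A}(d_k-\alpha)+\alpha\mathbf 1[|\mathcal A|=1],\qquad\emptyset\ne\mathcal A\subseteq\mathcal B .$$

The second term has potential $\alpha$ on $\mathcal B$. Write the first as $\int_0^\infty\mathbf 1[\exists k\in\mathcal A:d_k-\alpha>x]\,dx$. By (4), its potential is $\sum_j(d_j-\alpha)^+/j$. Proposition 1 and $R(\mathcal B)\le1$ prove (6).

### Achievability

Fix $\delta\in(0,1/2)$ and a large $m=n$, and let $P\to\infty$. Set

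$$\Lambda=\log P,\qquad b=P^{(1-\delta)(1-\alpha)/2},\qquad a=P^{(1-\delta)\alpha/2}\,\mathbf 1[\alpha>0],\qquad M=\lfloor2Ka\rfloor+1 .$$

For large $P$, we have $16K\sigma a\Lambda^4\le1$ and $\sigma M\le2$. The difference $h_{k,t}-h_{k,t-1}$ has variance at most $2\sigma^2$. So, with probability tending to one, for all $k$ and $t$,

$$\Lambda^{-1}\le|h_{k,t}|\le\Lambda,\qquad|h_{k,t}-h_{k,t-1}|\le\sigma\Lambda,\qquad|Z_t|\le\Lambda.\tag{15}$$

We work on this event. A sum has *size* $\beta$ if its shares are Gaussian integers of modulus at most $\beta$. The next lemma performs an elimination step and delivers an extra sum over all devices in the same channel use.

**Lemma 5.** *Let $u=\sum_{k\in\mathcal K}u_k$ have size $a$. For a nonempty $\mathcal A$, let $s_i=\sum_{k\in\mathcal A}w_{k,i}$, $i\in\mathcal A$, have size $\beta\ge1$. One channel use with amplitudes at most $24\Lambda^4M\beta$ produces sums $s_i'$ with holder sets $\mathcal A\setminus i$ and size $120K\Lambda^4\beta$. From these sums and its observations, the server recovers $u$ and all $s_i$.*

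*Proof:* Fix $o\in\mathcal A$, and put $w_{k,i}=0$ for $k\notin\mathcal A$. Define

$$v_{k,i}=u_k+Mw_{k,o}+w_{k,i}\mathbf 1[i\ne o],\qquad\Sigma_i=\sum_{k\in\mathcal K}v_{k,i}.$$

Since $|u|<M/2$, the number $\Sigma_o=u+Ms_o$ determines both $u$ and $s_o$. For $i\ne o$, we have $s_i=\Sigma_i-\Sigma_o$. So it suffices to recover the $\Sigma_i$.

Let $x_k=v_{k,k}$ for $k\in\mathcal A$, and $x_k=u_k$ otherwise. Then $|x_k|\le3M\beta$. With $\Gamma=8\Lambda^3$, device $k$ sends $\Gamma x_k/h_{k,t-1}$. Writing $g_k=h_{k,t}/h_{k,t-1}$, we obtain

$$\Sigma_i=\frac{Y_t-Z_t}{\Gamma g_i}+\sum_{k\in\mathcal K}\Delta_{k,i},\qquad\Delta_{k,i}=v_{k,i}-\frac{g_k}{g_i}x_k .$$

By (15), $|g_i|^{-1}\le\Lambda^2$ and $|1-g_k/g_i|\le2\sigma\Lambda^4$. It follows that:

- $\Delta_{i,i}=0$;
- $|\Delta_{k,i}|\le2\sigma\Lambda^4a\le1/(8K)$ for $k\notin\mathcal A$;
- $|\Delta_{k,i}|\le2\beta+6\sigma M\Lambda^4\beta\le14\Lambda^4\beta$ for $k\in\mathcal A$.

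After learning $h_t$, each $k\in\mathcal A\setminus i$ takes a nearest Gaussian integer to $8K\Delta_{k,i}$ as its share of $s_i'$. The noise, the devices outside $\mathcal A$, and this rounding each contribute an error of at most $1/8$. Thus $\Sigma_i$ is the Gaussian integer nearest to $Y_t/(\Gamma g_i)+s_i'/(8K)$. ∎

Let $d$ satisfy (6). Put $d_0=\alpha$, $\nu=\lfloor\sqrt{\log P}\rfloor$, and

$$q_k=\nu\big\lfloor(1-2\delta)d_k\log P/\nu\big\rfloor,\qquad0\le k\le K .$$

Split each quantized weight into $\nu$-bit digits, starting from the most significant. It suffices to compute the sum at each digit position. Because the grids are nested, each position has a holder set of the form $\{1,\dots,j\}$.

Digits packed in base $K2^\nu$ add without carries. Using real and imaginary parts, one sum of size $a$ holds $(1-\delta-o(1))\alpha\log P/\nu$ digit sums. One sum of size $b$ holds $(1-\delta-o(1))(1-\alpha)\log P/\nu$ of them.

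Pack the leading $q_0$ bits of each of the $n$ weights into one sum of size $a$, padding with zeros where needed. Put $\bar d_j=(d_j-\alpha)^+$ and $\bar d_{K+1}=0$. For large $P$, the remaining digits with holder set $\{1,\dots,j\}$ fit into $m_j$ sums of size $b$, where $K!\mid m_j$ and

$$m_j\le(1-\delta)\,n\,\frac{\bar d_j-\bar d_{j+1}}{1-\alpha}+2K!\,.$$

Process each such batch level by level as in Appendix C, with Lemma 5 as the step. Batch $j$ takes $m_j\mathsf H_j$ channel uses. By summation by parts and (6), the total is at most $(1-\delta)n+c$, which is at most $n$ for large $n$. Each use also delivers one sum of size $a$. In any unused block, apply Lemma 5 with $\mathcal A=\{1\}$ and $s_1=0$. All $n$ sums of size $a$ are then delivered.

There are at most $K$ levels, so all sizes are at most $b(120K\Lambda^4)^K$. The amplitudes are therefore at most $P^{(1-\delta)/2+o(1)}\le\sqrt P$. Outside the event (15), any input larger than $\sqrt P$ is replaced by zero. On that event, decoding in reverse order succeeds for all data. This achieves $(1-2\delta)d$, and a diagonal sequence with $\delta\to0$ achieves $d$. ∎

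## Appendix E: Proof of Theorem 3

### Achievability

Take $T=1$, and put $\tau_0=\ln\sum_ke^{\theta_k}$ and $t_k=\lceil m\theta_k\rceil$. Let $x$ be the number of outstanding shares in Algorithm 1. The arrival of device $k$, after block $t_k$, adds $m$ shares. A step on $\mathcal A$ removes $|\mathcal A|$ shares, where $\mathcal A=\emptyset$ in an idle block.

By the choice of $\mathcal A$, at most $K2^K$ sums have more than $|\mathcal A|$ holders. Thus $x\le m|\mathcal A|+C$ with $C=K^22^K$. The count $x'$ after the step therefore satisfies $x'-C\le(1-1/m)(x-C)$. After block $t=\lceil m\tau_0\rceil+1$, all devices have arrived and

$$x\le C+m\sum_ke^{-(t-t_k)/m}\le C+m .$$

The total length is at most $m(\tau_0+1)+C+2$. Let $m\to\infty$. For linear codes with $T>1$, run $T$ copies side by side. For general codes, use the conversion in Appendix C. Its unit of time is slightly shorter than $m$ channel uses, so the ready times are respected.

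### Converse

Consider a linear code of latency $\tau$, or a sequence of general codes achieving $\tau$. Order the devices so that $\theta_1\ge\dots\ge\theta_K$. Let $t_k$ be the number of initial blocks in which device $k$ must be silent, and let $t_0=n$. Every device has to transmit, so $t_1<n$.

For $0\le j<K$, define $D_j$ as follows. For a linear code, fix a realization on which Lemma 2 holds for all sets and starting times, and put $D_j=(f_{t_j}-f_{t_{j+1}})/m$. For general codes, let $D_j$ be the limit of $(f_{t_j}-f_{t_{j+1}})/(mq)$ along a common subsequence.

By Lemma 1, $D_j$ is increasing and does not depend on the membership of devices $1,\dots,j$. The function $\partial D_j$ is therefore nonnegative and does not depend on them either. Lemma 1 also gives

$$\sum_{j<k}D_j(\mathcal K)\le\tau-\theta_k.\tag{16}$$

Suppose that $\min\mathcal A=k$. Device $k$ is silent through block $t_k$, so $\dim F(\mathcal N_{t_k})=m$ for linear codes, and $H(S|W_{\mathcal A^c},O_{t_k})\ge mq$ for general codes. Lemmas 2 and 3 give

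$$\sum_{j<\min\mathcal A}\partial D_j(\mathcal A)\ge1\qquad(\mathcal A\neq\emptyset).\tag{17}$$

Now let $\mathcal A$ omit each device independently with probability $z$, and define $u_j(z)=D_j(\mathcal K)-\mathbb ED_j(\mathcal A)$. Then $u_j\ge0$, $u_j(0)=0$, and $u_j(1)=D_j(\mathcal K)$. By (3), $(1-z)u_j'(z)=\mathbb E\,\partial D_j(\mathcal A)$. For each $k\le K$, (17) implies

$$\mathbf 1[\mathcal A\cap\{1,\dots,k\}\ne\emptyset]\le\sum_{j<k}\mathbf 1[\mathcal A\cap\{1,\dots,j\}=\emptyset]\,\partial D_j(\mathcal A).$$

The two factors in each summand are independent. Taking expectations and dividing by $1-z$ yields

$$\sum_{j<k}z^j\big(u_j'(z)-1\big)\ge0,\qquad1\le k\le K,\quad0<z<1.\tag{18}$$

Put $y_k(z)=\exp\big(-\sum_{j<k}u_j(z)\big)$ for $1\le k\le K$, and $y_k=0$ for $k>K$. This sequence is nonincreasing in $k$. Define

$$\Psi(z)=\sum_{k\ge1}z^{k-1}y_k,\qquad\gamma_j=\sum_{i\ge0}z^iy_{j+1+i}.$$

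The $\gamma_j$ are nonnegative and nonincreasing. Summation by parts in (18) therefore gives

$$\sum_{j<K}\gamma_jz^ju_j'\ge\sum_{j<K}\gamma_jz^j=\sum_{k\ge1}kz^{k-1}y_k .$$

Consequently,

$$\Psi'(z)=\sum_{k\ge1}kz^{k-1}y_{k+1}-\sum_{j<K}\gamma_jz^ju_j'\le\sum_{k\ge1}kz^{k-1}(y_{k+1}-y_k)\le0 .$$

By (16), $\sum_ke^{-(\tau-\theta_k)}\le\Psi(1)\le\Psi(0)=1$, which is the lower bound in (7). ∎

## References

[1] X. Li, Y. Gao, F. Liang, and C. F. Chiasserini, "Adaptive quantization and device scheduling for asynchronous federated learning over resource-constrained wireless networks," *IEEE Trans. Mob. Comput.*, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] J. Nguyen *et al.*, "Federated learning with buffered asynchronous aggregation," in *Proc. AISTATS*, 2022.

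[4] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[5] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wirel. Commun.*, vol. 19, no. 1, 2020.

[6] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," 2026, *arXiv:2606.06770*.

[7] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wirel. Commun.*, vol. 20, no. 8, 2021.

[8] X. Ma, S. Zehtabi, Y. Zou, T. Kim, and C. G. Brinton, "Transmit coefficients and receive combining vector design for OTA-FL with imperfect CSI," 2026, *arXiv:2607.16983*.

[9] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

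[10] P. de Kerret, D. Gesbert, J. Zhang, and P. Elia, "Optimal DoF of the K-user broadcast channel with delayed and imperfect current CSIT," 2016, *arXiv:1604.01653*.

[11] S. Lashgari, A. S. Avestimehr, and C. Suh, "Linear degrees of freedom of the X-channel with delayed CSIT," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[12] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[13] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[14] K. J. Falconer and J. D. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, vol. 121, 1997.

[15] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, 2016.

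[16] S. Hart and A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, vol. 57, no. 3, 1989.

[17] G. Owen, "Multilinear extensions of games," *Manage. Sci.*, vol. 18, no. 5, 1972.
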